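# Probability–Revealing Samples: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A probability–revealing sample is a random element of a distribution, delivered together with its probability. Onak and Sun showed that $O(\max\{\sqrt n/\epsilon,1/\epsilon^2\})$ such samples suffice to test whether two unknown distributions on $n$ elements are equal, or to estimate their distance. They also showed that $\Omega(\sqrt n/\epsilon)$ samples are needed when $n=\omega(\epsilon^{-10})$.

We give a short proof of this theorem. The lower bound takes one symmetry and one union bound, and it holds for every $n\ge3$. The upper bound takes one second-moment inequality. We also prove the other three theorems of Onak and Sun and show, in a separate argument, that the $1/\epsilon^2$ term above can be dropped.

## 1 INTRODUCTION

Comparing two distributions from samples becomes easier when each sample carries its own probability. Onak and Sun [8] determined how much easier. Their central result is that for two unknown distributions on a large domain $[n]=\{1,\dots,n\}$, the sample complexity is $\Theta(\sqrt n/\epsilon)$. This paper gives a simpler proof.

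**Probability–Revealing Samples.** We write $p_x$ for the probability of $x$ under a distribution $p$. A *PR-sample* from $p$ is a pair $(x,p_x)$ with $x$ drawn from $p$. An *$\alpha$-PR-sample* is a pair $(x,p'_x)$ whose *report* $p'_x$ is only known to lie in $[p_x/\alpha,\alpha p_x]$. The sampled elements are independent. The reports may be adversarial and may differ between occurrences of the same element.

**Problems.** All distributions are on $[n]$, and $d_{\rm TV}$ is the total variation distance. An algorithm is given $n$ and $\epsilon\in(0,1)$, and on every input it must be correct with probability at least $2/3$.

- **Identity Testing:** For unknown $p$ and known $q$, distinguish $p=q$ from $d_{\rm TV}(p,q)>\epsilon$.
- **Distance to a Known Distribution:** For unknown $p$ and known $q$, estimate $d_{\rm TV}(p,q)$ to within $\pm\epsilon$.
- **Equality Testing** and **Distance between Unknown Distributions:** The same two tasks when both $p$ and $q$ are available only through samples.
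- **Distinct Elements:** For unknown $p$ whose nonzero probabilities are all at least $1/n$, estimate the support size to within $\pm\epsilon n$.

We number the theorems as in [8], and each one implies its counterpart there. The main result is Theorem 1.3. Its entire proof consists of Lemmas 2.1, 5.1, and 5.2, which can be read on their own.

**Theorem 1.1** (Identity Testing). *The problem can be solved in polynomial time with $O(1/\epsilon)$ $(1+\epsilon/3)$-PR-samples. For $n\ge3$, it requires $\Omega(1/\epsilon)$ PR-samples.*

**Theorem 1.2** (Distance to a Known Distribution). *The problem can be solved in polynomial time with $O(1/\epsilon^2)$ $(1+\epsilon/3)$-PR-samples. For $\epsilon\le1/18$ and $n\ge9/\epsilon^2$, it requires $\Omega(1/\epsilon^2)$ PR-samples.*

**Theorem 1.3** (Equality Testing and Distance between Unknown Distributions). *Both problems can be solved in polynomial time with $O(\max\{\sqrt n/\epsilon,1/\epsilon^2\})$ $(1+\epsilon/3)$-PR-samples. For $\epsilon\le1/3$ and $n\ge3$, each requires at least $\sqrt n/(11\epsilon)$ PR-samples.*

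**Theorem 1.4** (Distinct Elements). *The problem can be solved in polynomial time with $O(1/\epsilon^2)$ $(1+\epsilon/3)$-PR-samples. For $\epsilon\le1/18$ and $n\ge9/\epsilon^2$, it requires $\Omega(1/\epsilon^2)$ PR-samples.*

**Comparison to earlier proofs and related works.** The hard instances for Theorem 1.3 in [8] are pairs of distributions, each uniform on half of the domain, at distance $0$ or $\epsilon$. With $\Theta(\sqrt n/\epsilon)$ samples, both cases produce $\Theta(1/\epsilon^2)$ expected collisions between the two sample sets. One must therefore show that a small change in the collision rate is hidden by random fluctuations. Beretta and Tětek [2] carry out an argument of this kind for the related problem of sum estimation, using concentration of likelihood ratios. We use different instances, for which this step disappears.

The proceedings version of [8] describes its instances but omits their analysis. We have not seen the full version, and we know of no other proof of the theorem. Our comparison of the lower bounds therefore rests on that description.

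Table 1: Two Proofs of Theorem 1.3

| | Onak and Sun [8] | Here |
|---|---|---|
| Expected informative collisions at $\sqrt n/\epsilon$ samples | $\Theta(1/\epsilon^2)$ | $\Theta(1)$ |
| Range of the lower bound | $\epsilon<1/100$, $n=\omega(\epsilon^{-10})$ | $\epsilon\le1/3$, $n\ge3$ |
| Variance in the upper bound | four sums over sample indices | one sum over the domain |

Algorithms 1–4 are those of [8], up to small changes. For Theorems 1.1, 1.2, and 1.4 we claim no new ideas. Their proofs follow [8] and Canonne and Rubinfeld [3], from whom we take the reduction from biased coins. We include them to cover all four theorems.

**Techniques.** For the main lower bound, we put mass $1-3\epsilon$ on one element and hide an instance of the birthday problem in the remaining mass. An algorithm learns nothing until it has about $\sqrt n$ light samples, and each of these costs about $1/\epsilon$ draws.

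The ingredients are classical. Ehrenfeucht, Haussler, Kearns, and Valiant [5] use a single heavy point to gain a factor of $1/\epsilon$ in learning lower bounds. Pairs of distributions with a common heavy part and disjoint light parts appear in [1, 4], and random signs on pairs of elements appear in [9]. With a single pair of light elements, our instance is the one used in [8] for Identity Testing.

For the upper bound, we group the estimator by domain element instead of by sample. Frequencies of different elements are negatively correlated, so all cross terms in the variance can be discarded.

## 2 PRELIMINARIES

Throughout, $\alpha=1+\epsilon/3$. The *overlap* of $p$ and $q$ is
$$\psi=\sum_x\min\{p_x,q_x\}=1-d_{\rm TV}(p,q).$$
We analyze each estimator with exact probabilities and then account for inexact reports by the following lemma.

**Lemma 2.1.** *Let $Z\ge0$ have mean $\mu\in[0,1]$ and variance at most $\epsilon^2/108$. Suppose that $Z/\alpha\le Z'\le\alpha Z$ always holds. Then $|\min\{1,Z'\}-\mu|\le\epsilon/2$ with probability at least $2/3$.*

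*Proof.* By Chebyshev's inequality, $|\min\{1,Z\}-\mu|\le|Z-\mu|\le\epsilon/6$ with probability at least $2/3$. The numbers $\min\{1,Z\}$ and $\min\{1,Z'\}$ lie in $[0,1]$ and are within a factor $\alpha$ of each other, so they differ by at most $\epsilon/3$. □

## 3 IDENTITY TESTING

Theorem 1.1 follows from Lemmas 3.1 and 3.2.

### 3.1 Upper Bound

> **Algorithm 1: Testing identity to a known $q$**
> 1. Draw $\lceil6/\epsilon\rceil$ $\alpha$-PR-samples from $p$.
> 2. Reject if some sample $(x,p'_x)$ has $p'_x>\alpha q_x$. Otherwise accept.

**Lemma 3.1.** *Algorithm 1 solves Identity Testing.*

*Proof.* If $p=q$, it always accepts. Suppose that $d_{\rm TV}(p,q)>\epsilon$, and let $S=\{x:p_x>\alpha^2q_x\}$. Any sample in $S$ causes rejection. Outside $S$ we have $p_x-q_x\le(1-\alpha^{-2})p_x\le(2\epsilon/3)p_x$. Therefore
$$\epsilon<\sum_x\max\{p_x-q_x,0\}\le p(S)+2\epsilon/3.$$
Thus $p(S)>\epsilon/3$, and all samples miss $S$ with probability at most $e^{-2}<1/3$. □

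### 3.2 Lower Bound

**Lemma 3.2.** *For $n\ge3$, Identity Testing requires at least $1/(6\epsilon)$ PR-samples.*

*Proof.* Let $\delta=\min\{1,2\epsilon\}$. The distributions $q=(1-\delta,\delta,0,\dots)$ and $(1-\delta,0,\delta,\dots)$ are at distance $\delta>\epsilon$. Their PR-samples can be coupled to agree with probability $1-\delta$. With $k$ samples, the two acceptance probabilities therefore differ by at most $k\delta$. Correctness forces $k\delta\ge1/3$. □

## 4 DISTANCE TO A KNOWN DISTRIBUTION

Theorem 1.2 follows from Lemmas 4.1 and 4.2.

### 4.1 Upper Bound

> **Algorithm 2: Estimating the distance to a known $q$**
> 1. Draw $k=\lceil27/\epsilon^2\rceil$ $\alpha$-PR-samples $(x,p'_x)$ from $p$.
> 2. Let $Z'$ be the average of $\min\{1,q_x/p'_x\}$ over the samples. Return $1-Z'$.

**Lemma 4.1.** *Algorithm 2 solves Distance to a Known Distribution.*

*Proof.* With exact reports, the algorithm averages $k$ independent $[0,1]$-valued variables of mean $\psi$. The average has variance at most $1/(4k)\le\epsilon^2/108$. Inexact reports change each term by a factor of at most $\alpha$, so Lemma 2.1 applies. □

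### 4.2 Lower Bound

Fix $m=\lfloor n/2\rfloor\ge n/3$ disjoint pairs of elements. For $\sigma\in\{0,1\}^m$, let $r^\sigma$ give mass $1/m$ to each pair. In pair $i$, the mass lies on the first element if $\sigma_i=0$ and is split evenly if $\sigma_i=1$. Write $\bar\sigma=\frac1m\sum_i\sigma_i$.

**Lemma 4.2.** *Let $\epsilon\le1/18$ and $n\ge9/\epsilon^2$. Estimating $\bar\sigma$ to within $\pm3\epsilon$ requires $\Omega(1/\epsilon^2)$ PR-samples from $r^\sigma$. Consequently, so does Distance to a Known Distribution.*

*Proof.* Suppose that $k$ samples suffice. Let the bits of $\sigma$ be independent coins with mean $\theta\in\{1/2,\,1/2+9\epsilon\}$. By Chebyshev's inequality,
$$\Pr[|\bar\sigma-\theta|>\epsilon]\le1/(4m\epsilon^2)\le1/12.$$
The estimate is thus within $4\epsilon$ of $\theta$, and so identifies $\theta$, with probability at least $7/12$.

The samples can be simulated from $k$ coin tosses without knowing $\theta$. For each sample, pick a uniformly random pair $i$, and toss the coin for $\sigma_i$ if that pair has not been picked before. Hence the laws $U$ and $V$ of $k$ fair and $k$ biased tosses satisfy $d_{\rm TV}(U,V)\ge 7/12-5/12=1/6$. By the Cauchy–Schwarz inequality,
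$$\frac19\le\Big(\sum_z|V_z-U_z|\Big)^2\le\sum_z\frac{V_z^2}{U_z}-1=(1+324\epsilon^2)^k-1.$$
This gives $k\ge\ln(10/9)/(324\epsilon^2)$. The last claim holds because the distance from $r^\sigma$ to the known distribution $r^{(0,\dots,0)}$ is $\bar\sigma/2$. □

## 5 EQUALITY TESTING AND DISTANCE BETWEEN UNKNOWN DISTRIBUTIONS

The main theorem, Theorem 1.3, follows from Lemmas 5.1 and 5.2.

### 5.1 Upper Bound

> **Algorithm 3: Estimating the distance between unknown $p$ and $q$**
> 1. Draw $k=\lceil\max\{15\sqrt n/\epsilon,\,432/\epsilon^2\}\rceil$ $\alpha$-PR-samples from each of $p$ and $q$.
> 2. For each $x$ seen in both sample sets, let $\hat p_x,\hat q_x$ be its relative frequencies in the two sets, and let $p'_x,q'_x$ be its first reports.
> 3. Let $Z'=\sum_x\hat p_x\hat q_x/\max\{p'_x,q'_x\}$, summed over these $x$. Return $1-\min\{1,Z'\}$.

By sorting the samples, the algorithm can be run in $O(k\log k)$ operations.

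**Lemma 5.1.** *With probability at least $2/3$, Algorithm 3 returns $d_{\rm TV}(p,q)$ to within $\pm\epsilon/2$. In particular, accepting exactly when its output is at most $\epsilon/2$ solves Equality Testing.*

*Proof.* All sums run over the common support of $p$ and $q$. Let $M_x=\max\{p_x,q_x\}$ and $Z=\sum_x\hat p_x\hat q_x/M_x$. Then $Z/\alpha\le Z'\le\alpha Z$. Since $\hat p$ and $\hat q$ are independent, $\mathbb E Z=\sum_xp_xq_x/M_x=\psi$. Relative frequencies satisfy
$$\mathbb E[\hat p_x\hat p_y]=\frac{k(k-1)p_xp_y+kp_x\mathbf 1_{x=y}}{k^2}\le p_x\Big(p_y+\frac{\mathbf 1_{x=y}}k\Big).$$
Multiply this by the same inequality for $q$, divide by $M_xM_y$, and sum over $x$ and $y$. Using $p_xq_x\le M_x^2$, we get
$$\mathbb E Z^2\le\psi^2+\sum_x\frac{p_xq_x}{M_x^2}\Big(\frac{p_x+q_x}k+\frac1{k^2}\Big)\le\psi^2+\frac2k+\frac n{k^2}\le\psi^2+\frac{\epsilon^2}{108}.$$
Now apply Lemma 2.1. □

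### 5.2 Lower Bound

We group the light elements into pairs and let each distribution use one random element of every pair. The two distributions make either the same choices or opposite choices. These cases look identical until some pair is sampled from both distributions.

**Lemma 5.2.** *For $n\ge3$ and $\epsilon\le1/3$, Equality Testing and Distance between Unknown Distributions each require at least $\sqrt n/(11\epsilon)$ PR-samples.*

*Proof.* Let $m=\lfloor(n-1)/2\rfloor\ge n/4$, and name $2m+1$ of the elements $0,\pm1,\dots,\pm m$. For $\sigma\in\{-1,1\}^m$, let $p^\sigma$ put mass $1-3\epsilon$ on $0$ and mass $3\epsilon/m$ on $\sigma_i\cdot i$ for each $i\in[m]$. Then $d_{\rm TV}(p^\sigma,p^{-\sigma})=3\epsilon$.

An algorithm for either problem gives a test that accepts $(p^\sigma,p^\sigma)$ and rejects $(p^\sigma,p^{-\sigma})$, each with probability at least $2/3$. (For a distance estimator, accept when the output is at most $\epsilon$.) Suppose that it uses at most $k$ samples. We may give it $k$ samples from each distribution in advance.

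Choose $\sigma$ uniformly at random, and call $|x|$ the *index* of a sample $x$. In both cases the two sequences of indices have the same joint law, are independent of $\sigma$, and determine all the revealed probabilities.

Condition on these sequences, and suppose that no nonzero index occurs in both. Negating $\sigma_i$ for every nonzero index $i$ that occurs in the second sequence preserves the law of $\sigma$. It also turns the samples from $(p^\sigma,p^\sigma)$ into the samples from $(p^\sigma,p^{-\sigma})$. So the conditional acceptance probability is the same in both cases.

The overall acceptance probabilities differ by at least $1/3$. By the union bound,
$$\frac13\le\Pr[\text{some nonzero index occurs in both sequences}]\le k^2m\Big(\frac{3\epsilon}m\Big)^2\le\frac{36k^2\epsilon^2}n.$$
Hence $k\ge\sqrt{n/108}/\epsilon\ge\sqrt n/(11\epsilon)$. □

This completes the proof of Theorem 1.3.

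### 5.3 A Sharper Upper Bound

This subsection is not needed for Theorems 1.1–1.4. It shows that Lemma 5.2 is tight throughout its range. We use the estimator of Horvitz and Thompson [6], which counts each observed element once and divides by the probability of observing it.

**Proposition 5.3.** *Both problems of Theorem 1.3 can be solved in polynomial time with $O(\sqrt n/\epsilon)$ $\alpha$-PR-samples.*

*Proof.* Let $k=\lceil24\sqrt n/\epsilon\rceil$. For $s,t\in(0,1]$, put
$$\pi(t)=1-(1-t)^k,\qquad f(s,t)=\frac{\min\{s,t\}}{\pi(s)\pi(t)}.$$
Run Algorithm 3 with this $k$ and with $Z'=\sum_xf(p'_x,q'_x)$, after lowering any report above $1$ to $1$. With exact reports, $Z'$ equals $Z=\sum_xf(p_x,q_x)I_xJ_x$. Here the sum is over the common support, and $I_x,J_x$ indicate that $x$ was sampled from $p$ and from $q$, respectively. Thus $\mathbb EZ=\psi$. It remains to check the other two hypotheses of Lemma 2.1.

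*Variance.* For $x\ne y$,
$$\mathrm{Cov}(I_x,I_y)=(1-p_x-p_y)^k-(1-p_x)^k(1-p_y)^k\le0,$$
and likewise for $J$. (This is a special case of negative association [7].) The two sample sets are independent, so distinct terms of $Z$ have nonpositive covariance.

Fix $x$, and let $t=\min\{p_x,q_x\}$ and $c=1/(e^{kt}-1)$. Then $1/\pi(t)\le1+c$ and $c\le\min\{1/(kt),2/(kt)^2\}$. The term for $x$ has variance
$$t^2\Big(\frac1{\pi(p_x)\pi(q_x)}-1\Big)\le t^2(2c+c^2)\le\frac5{k^2}.$$
Hence $\mathrm{Var}\,Z\le5n/k^2\le\epsilon^2/108$.

*Inexact reports.* On $(0,1)$, the function
$$g(t)=\frac{t\pi'(t)}{\pi(t)}=\frac{k}{\sum_{j=0}^{k-1}(1-t)^{-j}}$$
is nonincreasing and takes values in $[0,1]$. For $s<t$, the partial derivatives of $\ln f$ with respect to $\ln s$ and $\ln t$ are $1-g(s)$ and $-g(t)$. Their absolute values sum to $1-g(s)+g(t)\le1$. By symmetry and continuity, $\ln f$ is a $1$-Lipschitz function of $(\ln s,\ln t)$ in the maximum norm. Therefore $Z/\alpha\le Z'\le\alpha Z$. □

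## 6 DISTINCT ELEMENTS

Theorem 1.4 follows from Lemmas 6.1 and 6.2.

### 6.1 Upper Bound

> **Algorithm 4: Estimating the support size**
> 1. Draw $k=\lceil27/\epsilon^2\rceil$ $\alpha$-PR-samples $(x,p'_x)$ from $p$.
> 2. Let $Z'$ be the average of $1/(np'_x)$ over the samples. Return $n\min\{1,Z'\}$.

**Lemma 6.1.** *Algorithm 4 solves Distinct Elements.*

*Proof.* For $x$ drawn from $p$, the variable $1/(np_x)$ lies in $[0,1]$, and its mean is the support size divided by $n$. The average of $k$ independent copies has variance at most $1/(4k)\le\epsilon^2/108$ and is within a factor $\alpha$ of $Z'$. Apply Lemma 2.1. □

### 6.2 Lower Bound

**Lemma 6.2.** *For $\epsilon\le1/18$ and $n\ge9/\epsilon^2$, Distinct Elements requires $\Omega(1/\epsilon^2)$ PR-samples.*

*Proof.* The distribution $r^\sigma$ of Section 4.2 has support size $m(1+\bar\sigma)$, and its nonzero probabilities are at least $1/(2m)\ge1/n$. An estimate of its support size to within $\pm\epsilon n$ gives $\bar\sigma$ to within $\epsilon n/m\le3\epsilon$. Apply Lemma 4.2. □
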